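\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\opt}{\mathrm{OPT}}

\title{Direct and Relayed Rates Add:\\ Indirect Coflow Scheduling of Small Permutation Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study indirect coflow scheduling with integral matchings. In every round the $n$ nodes of a reconfigurable network are joined by a matching of unit-capacity links, and data may be relayed. We determine the optimal makespan to within a factor $1\pm\eps$, with high probability, in the following setting: the demand matrix is a weighted sum of $\Delta\le n^3$ independent uniformly random permutation matrices, each weight is at most a small constant $\delta=\delta(\eps)$, the weights sum to $B\le n^\delta$, and $n$ is large. For equal weights the reciprocal of the optimal makespan is
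\[
(1\pm\eps)\left(\frac1\Delta+\frac{H(\min\{1/B,1/2\})}{\log_2 n}\right),
\]
where $H$ is the binary entropy. The first term is the rate of direct routing, and the second is the best rate for evenly spread demand. The two rates add, although each of them uses all the rounds.

The formula comes from an approximate description of the achievable deadlines by a convex scheduling problem with two resources. Our schedules are found in randomized polynomial time, and the upper bounds hold for arbitrary permutations. On the same random instances we obtain a $(1+\eps)$-approximation for average completion time, up to an additive constant.
\end{abstract}

\section{Introduction}

A reconfigurable network can point its links at the traffic it has to carry, or it can follow a generic connection schedule and relay the traffic over several hops. Which of these designs is better, and how they should be combined, is a central question in the area~\cite{CACM,Cerberus}. We give an asymptotically exact answer for small data transfers with random destinations.

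\subsection{Background and Motivation}

We use the model of Lindermayr, Pruhs, Richa, and Wilson~\cite{LPRW}. The input is an $n\times n$ demand matrix $D$ whose entries may be much smaller than the unit of data that a link carries in one round. The scheduler chooses one matching per round and routes the data along time-respecting paths. If all row and column sums are at most $B$, where $2\le B\le n$, the worst-case makespan is $\Theta(B\log n/\log B)$~\cite{LPRW}. That paper asks whether a constant-factor approximation is possible. It locates the difficulty in recognizing the instances that can be scheduled faster than the worst case.

By the Birkhoff--von Neumann theorem every demand matrix can be padded to the form
\[
D=\sum_{k=1}^{\Delta}d_kP_k,\qquad \sum_k d_k=B,
\]
where the $P_k$ are permutation matrices. We call $d_kP_k$ a \emph{job} of weight $d_k$, and we assume $\Delta\le n^3$ throughout. We ask which completion times can be achieved for given weights.

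Consider $\Delta=\log n$ random permutations of total weight $B=1$, with logarithms to base $2$. Direct routing spends one round on each job and takes $\log n$ rounds. The hypercube also needs $\log n$ rounds to connect all pairs. Dividing the rounds between these two methods does not help. Nevertheless, the optimal makespan is $(\frac12+o(1))\log n$.

The reason is that a schedule has two separate ways to account for the $\log n$ bits that name a destination.
\begin{description}
\item[Steering.] The choice of the head of a link is worth $\log n$ bits. Direct routing gives all of them to one transfer, but they can also be divided among several transfers.
\item[Relaying.] In each round a piece of data either takes the outgoing link of its node or waits. If it moves with frequency $p$, this choice is worth $H(p)$ bits per round, where $H$ is the binary entropy function.
\end{description}
Steering uses up the freedom to choose links, and relaying uses up their capacity. A counting argument shows that the two contributions must total about $\log n$ bits. Our main work is to show that this condition is also sufficient, so that one link can be fully used in both ways.

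\subsection{Summary of Our Results}

A \emph{plan} with horizon $T$ gives each job $k$, in each round $t\le T$, a steering share $x_{kt}\ge0$ and a moving frequency $p_{kt}\in[0,\frac12]$, subject to
\begin{equation}\label{eq:resources}
\sum_k x_{kt}\le1\qquad\text{and}\qquad\sum_k d_kp_{kt}\le1\qquad\text{for all }t.
\end{equation}
It is an \emph{$\eps$-plan} for the deadlines $C_1,\dots,C_\Delta\le T$ if
\begin{equation}\label{eq:progress}
\sum_{t\le C_k}\left(x_{kt}+\frac{H(p_{kt})}{\log n}\right)\ge1-\eps\qquad\text{for all }k.
\end{equation}
We call the left side of \eqref{eq:progress} the \emph{progress} of job $k$. These constraints are convex and do not involve the permutations. Our first two theorems convert plans to schedules and back. In both, $1/\eps\ge100$ is an integer, $\delta>0$ is sufficiently small in terms of $\eps$, and $n$ is sufficiently large.

\begin{theorem}\label{thm:upper}
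Suppose that all weights are at most $\delta$ and that $T\le n^\delta$. There is a randomized polynomial-time algorithm $\alg$ that takes arbitrary permutations $P_1,\dots,P_\Delta$ and an $\eps$-plan for deadlines $C_1,\dots,C_\Delta\le T$, and outputs an indirect integral schedule that completes every job $k$ by round $C_k+O(\eps)T$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $P_1,\dots,P_\Delta$ be independent and uniformly random. With probability $1-o(1)$, every vector of deadlines $C_1,\dots,C_\Delta\le n^\delta$ that is met by some indirect integral schedule has an $\eps$-plan.
\end{theorem}

For the makespan it suffices to consider plans that are constant in time. Define $T^*$ by
\[
\frac1{T^*}=\max\left\{\min_k\Big(x_k+\frac{H(p_k)}{\log n}\Big)\ :\ x_k\ge0,\ \ 0\le p_k\le\tfrac12,\ \ \sum_kx_k\le1,\ \ \sum_kd_kp_k\le1\right\}.
\]

\begin{theorem}\label{thm:objectives}
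For every $\eps>0$ there is a $\delta>0$ such that the following holds for large $n$, if all weights are at most $\delta$ and $B\le n^\delta$.
\begin{enumerate}[label=(\alph*)]
\item For arbitrary permutations, a schedule of makespan at most $(1+\eps)T^*$ can be found in randomized polynomial time. For independent uniformly random permutations, with probability $1-o(1)$ every schedule has makespan at least $(1-\eps)T^*$.
\item There is a randomized polynomial-time algorithm whose expected average completion time is at most $(1+\eps)\opt+O_\eps(1)$, with probability $1-o(1)$ over independent uniformly random permutations. Here $\opt$ is the optimal average completion time.
\end{enumerate}
\end{theorem}

Write $T_B=\log n/H(\min\{1/B,1/2\})$. For equal weights, symmetry and concavity give
\begin{equation}\label{eq:add}
\frac1{T^*}=\frac1\Delta+\frac1{T_B}.
\end{equation}
Direct routing takes $\Delta$ rounds. The next corollary shows that $T_B$ is asymptotically the optimal makespan for evenly spread demand. It also gives the leading constant in the makespan bound of~\cite{LPRW} for $B=n^{o(1)}$, with no assumption on the individual entries.

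\begin{corollary}\label{cor:worst}
For every $\eps>0$ there is a $\delta>0$ such that, for large $n$, every demand matrix with row and column sums at most $B\le n^\delta$ has a schedule of makespan at most $(1+\eps)T_B$. The matrix with all entries $B/n$ requires at least $T_B$ rounds.
\end{corollary}

Alternating between two methods gives a weighted average of their rates, whereas \eqref{eq:add} gives the sum. The proof of Theorem~\ref{thm:upper} has to overcome two obstacles.

The first is circularity. Links must be chosen with knowledge of the relay paths, and those paths consist of the links being chosen. We divide the nodes into zones, and we choose the links of each zone using relay paths in the previous one.

The second is that a transfer may need only a fraction, say $0.6$, of the freedom in a link. We therefore choose a whole path of new links at once and let several transfers use overlapping parts of it. Finding these paths becomes a matching problem in a hypergraph, which we show to be nearly regular.

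The results are asymptotic. The exponent of the running time and the required size of $n$ depend on $\eps$. The approximation guarantees are for random permutations, and we do not address the approximability of arbitrary demand matrices.

\subsection{Related Work}

Coflows were introduced by Chowdhury and Stoica~\cite{Coflow}. The closest work to ours is~\cite{LPRW}, whose bounds depend only on $n$ and $B$ and are tight up to constant factors. Its upper bound combines Valiant load balancing~\cite{VB} with a connection schedule from the theory of oblivious reconfigurable networks~\cite{ORN}. Randomization is known to reduce the cost of load balancing in that theory~\cite{VLBbarrier}. Bruck et al.~\cite{Bruck} study the trade-off between rounds and volume for uniform all-to-all demand.

Several designs combine demand-aware links with relaying. Cerberus~\cite{Cerberus} assigns traffic to different kinds of switches according to its size. Bojja Venkatakrishnan, Alizadeh, and Viswanath~\cite{Eclipse} relay traffic over matchings that were chosen for direct routing, so the idea of using a link in both ways is not new. We are not aware of an earlier result that determines how much it can gain.

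For static demand-aware networks, Avin, Mondal, and Schmid~\cite{DAN} bound path lengths by the entropy of the demand. Recent work separates demand-aware from oblivious throughput~\cite{Separation} and shows that the former is NP-hard to compute~\cite{NPhard}.

Our lower bound is a counting argument in the style of the permutation bound of Aggarwal and Vitter~\cite{AV}. Constructions that meet such bounds asymptotically are classical for rectifier networks~\cite{Pippenger}. Like~\cite{LPRW}, we allow only routing. Network coding can beat routing in related models~\cite{Coding,Sorting}.

The upper bound adapts several known techniques. We count extensions as in Spencer~\cite{Spencer}, using an induction in the style of Kim and Vu~\cite{KimVu}. We then apply near-optimal edge coloring of hypergraphs~\cite{PS,MR}. The use of each zone to support the next resembles block Markov coding~\cite{CEG}. The handling of fractional exponents resembles the caterpillars of Bhaskara et al.~\cite{DkS}.

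\section{Notation and Formal Definitions}

Put $L=\log n$ and $[m]=\{1,\dots,m\}$. The function $H$ is concave and $H(0)=0$, so $H(\theta p)\ge\theta H(p)$ for $\theta\in[0,1]$. Constants hidden by $O(\cdot)$ are absolute, and those hidden by $O_\eps(\cdot)$ and $\Omega_\eps(\cdot)$ depend only on $\eps$. Terms $o(1)$ refer to $n\to\infty$ with $\eps$ and $\delta$ fixed. Our algorithms always output feasible schedules and run in expected polynomial time.

A \emph{schedule} consists of partial injective maps $M_1,\dots,M_T$ on the nodes and a flow on paths. A pair $(u,M_t(u))$ is a \emph{link} of round $t$ and carries at most one unit of flow. A path is specified by its source, its completion time $c\ge1$, and the subset of $[c]$ consisting of the rounds in which it \emph{moves} along the outgoing link of its current node. In the other rounds it waits. This is an indirect integral routing in the sense of~\cite{LPRW}. The \emph{makespan} is the largest completion time, and the \emph{average completion time} is weighted by the amount of data.

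Job $k$ consists of $n$ \emph{parcels} of size $d_k$, one from each node $u$ to $P_k(u)$. A parcel may be split among several paths. Parcels with the same endpoints are kept distinct, and a flow for $D$ is divided among them proportionally.

A \emph{divisible $\eps$-plan} with horizon $T$ splits job $k$ into \emph{portions} $(k,c)$, $c\in[T]$, whose masses $\mu_{kc}\ge0$ sum to $1$. Each portion of positive mass has values $x_{kct}\ge0$ and $p_{kct}\in[0,\frac12]$ that give it progress at least $1-\eps$ by round $c$. The constraints \eqref{eq:resources} become
\[
\sum_{k,c}\mu_{kc}x_{kct}\le1\qquad\text{and}\qquad\sum_{k,c}\mu_{kc}d_kp_{kct}\le1 .
\]

We use four known facts. The first follows by rounding the entries up and applying K\H{o}nig's edge coloring theorem.

\begin{fact}\label{fact:direct}
If every row and column of a matrix has at most $s$ nonzero entries and sum at most $b$, then the matrix can be routed directly in at most $s+b$ rounds.
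\end{fact}

\begin{fact}[\cite{LPRW}]\label{fact:generic}
A matrix with row and column sums at most $B$ can be scheduled in polynomial time with makespan $O((B+1)L)$.
\end{fact}

\begin{fact}[{\cite[Proposition~1.1]{Chatterjee}}]\label{fact:perm}
Let $F:[N]^2\to[0,1]$, let $\pi$ be a uniformly random permutation of $[N]$, and let $X=\sum_xF(x,\pi(x))$. Then $\Pr[|X-\E X|\ge t]\le2\exp(-t^2/(4\E X+2t))$.
\end{fact}

\begin{fact}[\cite{PS,MR}]\label{fact:color}
Fix $r$ and $\beta>0$, and let $\lambda$ be a sufficiently large constant. Consider an $r$-uniform hypergraph of maximum degree at most $\lambda$ in which no two edges share two vertices. Its edges can be partitioned into at most $(1+\beta)\lambda$ matchings in randomized polynomial time.
\end{fact}

\section{Arbitrary Permutations: From Plans to Schedules}

In this section we prove Theorem~\ref{thm:upper}. If $T<\eps L$, relaying contributes less than $\eps$ to the progress of any job. Then at most $C/(1-2\eps)$ jobs have deadline at most $C$, and it suffices to route the jobs directly in order of deadline. So we assume $T\ge\eps L$. Put
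\[
w=1/\eps,\qquad K=2w^2,\qquad\gamma=\eps/(2K),\qquad\Lambda=L/\log T\ge1/\delta .
\]

\paragraph{Algorithm $\alg$:}
The rounds are grouped into $K$ \emph{blocks} and the nodes into $w+1$ \emph{zones}. The links are fixed one zone at a time. Data that steers links of zone $z$ uses those links in one block. In the other blocks it is relayed over the links of zone $z-1$, which are already known. Short phases of direct routing between the blocks move the data into position and deliver the few parcels that the main construction loses.

\subsection{Blocks}

We first make the plan discrete and create some slack.

\begin{lemma}\label{lem:blocks}
We have $B\le7\delta T$. Moreover, there is a block length $\ell\in[\eps^2T/2,\eps^2T]$, divisible by $w$, with the following property. After removing at most $\eps T$ jobs, we can give each remaining job $k$
\begin{itemize}
\item a last block $b_k\le K$ with $b_k\ell\le C_k+O(\eps)T$,
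\item a number $s_k\in\{0\}\cup[\eps,1]$, and
\item integers $h_{kb}\in[0,\ell/2]$ that vanish for $b>b_k$,
\end{itemize}
so that the following holds with $\rho_{kb}=\log_n\binom{\ell}{h_{kb}}$.
\begin{enumerate}[label=(\roman*)]
\item For every $b$, we have $\sum_kd_kh_{kb}\le(1-5\eps)\ell$ and $\sum_{k:b_k\le b}s_k\le(1-5\eps)b\ell$.
\item Every nonzero $\rho_{kb}$ lies in $[\gamma,0.6\eps]$, and $h_{kb}\le\Lambda^2$.
\item Either job $k$ is \emph{direct}, meaning that $s_k=1$ and all $h_{kb}=0$, or $s_k+\sum_b\rho_{kb}\ge1+4\eps$. In the second case we call the job \emph{relayed} if $s_k=0$ and \emph{shared} otherwise. Shared jobs have $d_k\le\bar d:=2/(\eps\gamma\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set the values of job $k$ to zero after $C_k$, and decrease them until its progress is exactly $1-\eps$. Write this progress as $x_k+r_k$, where $x_k=\sum_tx_{kt}$.

At most $3T$ jobs have $x_k\ge1/3$, and their total weight is at most $3\delta T$. Every other job has $r_k\ge1/2$. For such a job, $h=\sum_tp_{kt}$ satisfies
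\[
L/2\le TH(h/T)\le\max\{h,1\}\log(eT),
\]
and hence $h\ge1/(4\delta)$. By \eqref{eq:resources} these jobs have total weight at most $4\delta T$. Thus $B\le7\delta T$.

Cover the horizon by $w$ intervals of length $T'=\lceil\eps T\rceil$. Let $\bar p_{kj}$ be the average of $p_{kt}$ over interval $j$. By concavity we can decrease these averages so that $\sum_jT'H(\bar p_{kj})/L=r_k$.

Let $\ell$ be the least multiple of $w$ with $2w\ell\ge(1+14\eps)T'$, and replace each interval by $2w$ blocks. Set $b_k=2w\lceil C_k/T'\rceil$. In the blocks of interval $j$, set $h_{kb}=\lfloor(1-5\eps)\bar p_{kj}\ell\rfloor$, and reset it to zero if $\rho_{kb}<\gamma$. Then $\rho_{kb}\le\ell H(\bar p_{kj})/L\le\ell/T'\le0.6\eps$. We also have $\log\binom{\ell}{\lfloor p\ell\rfloor}\ge\ell H(p)-O(\log\ell)$ and $(1+14\eps)(1-5\eps)\ge1+8\eps$. Therefore
\[
\sum_b\rho_{kb}\ge(1+8\eps)r_k-K\gamma-O(K\delta)\ge(1+8\eps)r_k-\eps .
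\]
If $x_k\le\eps$, set $s_k=0$. If $(1+8\eps)x_k\ge1$, make the job direct. Otherwise set $s_k=(1+8\eps)x_k$. In all cases $s_k\le(1+8\eps)x_k$, so (i) follows from \eqref{eq:resources}. A job that is not direct has
\[
s_k+\sum_b\rho_{kb}\ge(1+8\eps)(1-2\eps)-\eps\ge1+4\eps .
\]

For $h=h_{kb}\ge1$ we have $2^h\le(\ell/h)^h\le n^\eps$. If $T<L^3$, this gives $h\le L\le\Lambda^2$. Otherwise $\ell/h\ge\sqrt T$, and so $h\le2\eps\Lambda$. This proves (ii).

Finally, every shared job has some $\rho_{kb}\ge\gamma$, and hence $h_{kb}\ge\gamma\Lambda$. Since $\sum_{k,b}d_kh_{kb}\le K\ell\le2T$, at most $\eps T$ shared jobs are heavier than $\bar d$. These are the jobs that we remove.
\end{proof}

The removed jobs are routed directly at the start of the schedule.

\subsection{Zones, Lines, and Rides}

Let $N=\lfloor n/((w+1)2^w)\rfloor$. Label $(w+1)2^wN$ of the nodes by triples $(z,c,a)$. Here $z\in\{0,\dots,w\}$ is the zone, $c\in\{0,1\}^w$, and $a\in[N]$ is the \emph{address}. The remaining $O_\eps(1)$ nodes get distinct addresses and no zone. Each address then belongs to at most $wq$ nodes, for some integer $q\le(1+2\eps)2^w$.

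Replacing nodes by their addresses turns a job into a bipartite multigraph of maximum degree at most $wq$. Add dummy parcels to make it $wq$-regular, and split it into $wq$ permutations of $[N]$. We call these \emph{bundles}. A bundle inherits the parameters of its job. For each $z\in[w]$, we give \emph{level} $z$ to $q$ bundles of every job. The dummy parcels are deleted at the end.

Cut each block into \emph{runs} of $w$ rounds. In each run, each zone has one \emph{line} for every $c\in\{0,1\}^w$. A line consists of $w$ permutations $\sigma_1,\dots,\sigma_w$ of $[N]$. These are identities in zone $0$, and in the other zones they are chosen below.

After all the lines of a zone have been fixed, we draw for each run an independent uniformly random bijection $\alpha$ from the nodes of the zone to $\{0,1\}^w\times[N]$. Let $c^{(i)}$ be $c$ with its first $i$ bits flipped. In round $i$ of the run, line $c$ provides the links
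\[
\alpha^{-1}(c^{(i-1)},a)\ \longrightarrow\ \alpha^{-1}(c^{(i)},\sigma_i(a)),\qquad a\in[N].
\]
The nodes $\alpha^{-1}(c^{(i)},\cdot)$ form \emph{stop} $i$ of the line. In every round, the links of the $2^w$ lines together form a permutation of the zone.

Fix a zone, a block, and an integer $1\le h\le\ell/2$ with $\binom\ell h\le n^\eps$. A \emph{ride} is a path through this block that starts at a node of the zone and moves in exactly $h$ rounds. Its \emph{entry} and \emph{exit} are the addresses of its first and last nodes. The next lemma shows that the links are good for relaying however the lines were chosen.

\begin{lemma}\label{lem:rides}
Let $g=2^w\binom\ell h$. Every address is the entry of exactly $g$ rides and the exit of exactly $g$ rides. Every link of the zone in the block lies on exactly $gh/(2^w\ell)$ rides. With probability $1-o(1)$, for all zones, blocks, and such $h$, at most $2^{10w}$ rides have the same entry and exit.
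\end{lemma}

\begin{proof}
Each fixed set of rounds induces a permutation of the zone, which gives the exact counts.

For the last claim, fix a block and a starting node, and let $h^*$ be the largest allowed $h$. There are at most $n^{2\eps}$ paths from this node with at most $h^*$ moves. Call a run \emph{bad} if two distinct nodes occupied by such paths at its start can reach a common node during the run.

In the coordinates given by $\alpha$, each point can meet at most $4^w$ others during the run. Since $\alpha$ is independent of the lines and of the earlier runs, the run is bad with conditional probability at most $n^{4\eps}4^w/(2^wN-1)\le n^{-1/2}$. So eight or more runs are bad with probability at most $(\ell n^{-1/2})^8\le n^{-2}$.

Within a run, different sets of moves from one node flip different bits, so they end at different nodes. Hence the largest number of our paths at one node does not grow in a run that is not bad. In a bad run it grows by a factor of at most $2^w$. After a union bound over blocks and starting nodes, at most $2^{8w}$ rides join any two nodes. Each address has $2^w$ nodes in the zone, and the claim follows.
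\end{proof}

From now on we assume that the event of Lemma~\ref{lem:rides} holds.

Next we assign the direct and shared bundles of level $z$ to lines of zone $z$. Process the bundles in order of their last blocks, and open the lines in order of time. Keep one line open for direct bundles and one for shared bundles. Regard a line as the interval $[0,w]$, and give bundle $f$ the next subinterval of length $s_f$. If it does not fit, close the line and open a new one.

A closed line is filled to at least $w-1$. By Lemma~\ref{lem:blocks}(i), the number of lines used by the bundles with last block at most $b$ is at most
\[
\frac{q(1-5\eps)b\ell}{w-1}+2\le\frac{2^wb\ell}{w}.
\]
The right side is the number of lines in the first $b$ blocks. So every bundle gets a line no later than its last block. A line has at most $m:=w^2$ bundles.

Bundle $f$ boards its line at stop $i_f$, the floor of the left end of its interval. It leaves at stop $j_f$, the ceiling of the right end. For a direct bundle $j_f=i_f+1$, and we let $\sigma_{j_f}$ be the bundle itself. Unused permutations are identities. For shared bundles we need the following inequality.

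\begin{lemma}\label{lem:intervals}
For every nonempty set $J$ of stops of a line, $\sum_{f:\,i_f,j_f\in J}s_f\le|J|-1$.
\end{lemma}

\begin{proof}
Let $u<v$ be consecutive elements of $J$. It suffices to show that the intervals in the sum cover length at most $1$ within $[u,v]$. This is clear if $v=u+1$. Otherwise, any such interval that meets $(u,v)$ has $i_f\le u$ and $j_f\ge v$, so it contains $u+1$ in its interior. There is at most one such interval, and its length is at most $1$.
\end{proof}

\subsection{Counting Joint Routes}

Fix a level $z$, and suppose that the links of zone $z-1$ have been fixed. A \emph{group} is either the set of shared bundles on one line or a single relayed bundle. A parcel of a bundle $f$ in a group will take a ride in zone $z-1$, with $h_{fb}$ moves, in every block $b$ with $h_{fb}>0$. The exception is the block of its line, if it has one, where it travels from stop $i_f$ to stop $j_f$ instead.

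For each $i\in[m]$ and each block $b$, draw independent uniformly random permutations $\pi_{ib}$ and $\pi'_{ib}$ of $[N]$. They are used by the $i$th bundle of every group of level $z$. A parcel has a \emph{current address}, which is initially the address of its source and changes as follows.
\begin{itemize}
\item A ride in block $b$ changes it from $a$ to $a'$, where the ride must have entry $\pi_{ib}(a)$ and exit $\pi'_{ib}(a')$.
\item A line changes it by applying $\sigma_{i_f+1},\dots,\sigma_{j_f}$.
\end{itemize}
The parcel is \emph{served} if its final current address is the address of its destination. Section~\ref{sec:finish} explains how the data is moved between blocks.

We describe the joint routes of a group by a graph, its \emph{pattern}. List the successive current addresses of one parcel of $f$ as vertices, with one edge for each ride and one for the trip on the line. The bundle determines the last address from the first, so identify these two vertices to obtain a cycle. This identification composes the permutation at one end of one ride with the bundle or its inverse. The permutations therefore remain uniform and independent.

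For a relayed bundle, this cycle is the pattern. For a shared bundle, delete the edge of the line, leaving a path between stops $i_f$ and $j_f$. The pattern of a line consists of its $w+1$ stops and these internally disjoint paths. In either case the vertex set $V$ has size $O_\eps(1)$.

For an edge $e$ of the pattern, let $g_e$ be the number $g$ of Lemma~\ref{lem:rides}, and put $\omega_e=\log_Ng_e$. At most one ride of each bundle was omitted. So Lemma~\ref{lem:blocks} gives
\begin{equation}\label{eq:slack}
\gamma\le\omega_e\le\eps\qquad\text{and}\qquad s_f+\sum_{e\text{ of }f}\omega_e\ge1+3\eps .
\end{equation}
In particular, every bundle has at least three edges, and the pattern is a simple graph.

A \emph{copy} of the pattern assigns an address to every vertex and a ride to every edge, consistently with the permutations at the ends of the edges. Thus a copy specifies a route for one parcel of each bundle. For a line, it also specifies one value of each of $\sigma_1,\dots,\sigma_w$. For $S\subseteq V$ put
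\[
\psi(S)=|S|-\sum_{e\subseteq S}(1-\omega_e).
\]
The expected number of copies of the subgraph induced by $S$ is $N^{\psi(S)}$.

\begin{lemma}\label{lem:psi}
Let $R$ consist of one vertex or of the two ends of an edge. Then $\psi(S)\ge\psi(R)+\gamma$ whenever $R\subsetneq S\subseteq V$.
\end{lemma}

\begin{proof}
If $S$ does not contain the whole path or cycle of any bundle, it induces a forest. Then $\psi(S)$ is the number of components plus $\sum_{e\subseteq S}\omega_e$. Compared with $R$ there is an additional component or an additional edge, and the claim follows.

Otherwise we show that $\psi(S)\ge1+3\eps$, which suffices because $\psi(R)\le1+\eps$. For a relayed bundle this is \eqref{eq:slack}. For a line, let $J$ be the set of stops in $S$. If the whole path of $f$ lies in $S$, then its edges and interior vertices contribute $\sum_e\omega_e-1\ge3\eps-s_f$ to $\psi(S)$. Any other path has at least as many interior vertices in $S$ as edges in $S$, as one sees by orienting its edges toward a missing vertex. Its contribution is therefore nonnegative. At least one whole path lies in $S$, so Lemma~\ref{lem:intervals} gives $\psi(S)\ge|J|-(|J|-1)+3\eps$.
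\end{proof}

To pass from expectations to actual counts, we use a concentration bound for products of random permutations.

\begin{lemma}\label{lem:concentration}
Let $r$ be a constant, and let $\pi_1,\dots,\pi_r$ be independent uniformly random permutations of $[N]$. Given a finite multiset of tuples $((x_1,y_1),\dots,(x_r,y_r))$, let $X$ count those with $\pi_i(x_i)=y_i$ for all $i$. Suppose that $\E X\le\mu$ and $0<\Gamma\le\mu$. Suppose also that, for every nonempty $W\subseteq[r]$, at most $\Gamma N^{r-|W|}$ tuples have any prescribed pairs in the positions $W$. Then, with probability $1-N^{-\omega(1)}$,
\[
|X-\E X|\le\sqrt{\mu\Gamma}\,(\log N)^{O_r(1)} .
\]
\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. Let $F(x,y)$ count the tuples whose last pair is $(x,y)$ and whose first $r-1$ pairs agree with the permutations.

Apply the induction hypothesis to each $F(x,y)$ with parameters $(\Gamma,\Gamma)$, and to $\sum_{x,y}F(x,y)$ with parameters $(N\mu,N\Gamma)$. For some $A=(\log N)^{O_r(1)}$, with probability $1-N^{-\omega(1)}$ we have
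\[
\max F\le A\Gamma\qquad\text{and}\qquad\Big|\frac1N\sum_{x,y}F(x,y)-\E X\Big|\le A\sqrt{\mu\Gamma}.
\]
Given $\pi_1,\dots,\pi_{r-1}$, the variable $X=\sum_xF(x,\pi_r(x))$ then has mean $\frac1N\sum_{x,y}F(x,y)\le(A+1)\mu$. By Fact~\ref{fact:perm}, it deviates from this mean by more than $A\sqrt{\mu\Gamma}\log^2N$ with probability $\exp(-\Omega(\log^2N))$.
\end{proof}

\begin{lemma}\label{lem:counts}
With probability $1-o(1)$ the following holds for every group, with $Q=N^{\psi(V)-1}$.
\begin{enumerate}[label=(\roman*)]
\item There are $(1+o(1))Q$ copies with any given address at any given vertex.
\item There are $o(Q)$ copies with any given addresses at two distinct vertices.
\item There are $(1+o(1))Q/g_e$ copies with any given ride at any given edge $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R$ be the given vertex in (i), or the two ends of the given edge in (iii). Condition on the permutations at all edge ends in $R$. The addresses on $R$ are now fixed. In (iii), delete the given edge.

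Consider all assignments of addresses and rides to the remaining vertices and edges that are consistent at $R$. Such an assignment is a copy exactly if it is also consistent at each of the $r$ edge ends outside $R$. Each of these conditions prescribes one value of an independent permutation. By Lemma~\ref{lem:rides}, the expected number of copies is
\[
\mu=N^{|V\setminus R|}\prod_{e\not\subseteq R}(g_e/N)=N^{\psi(V)-\psi(R)} .
\]

Now prescribe the pairs at a nonempty set $W$ of these edge ends, and let $S$ be the set of their vertices. We bound the fraction of assignments that have these pairs. The addresses contribute a factor of at most $N^{-|S|}$. By Lemma~\ref{lem:rides}, an edge with an end in $W$ contributes
\begin{itemize}
\item $O_\eps(1/(Ng_e))$ if its other end is in $W$,
\item $O_\eps(1/g_e)$ if its other end is at $R$, and
\item $1/N$ otherwise.
\end{itemize}
Since $g_e\le N$, the fraction multiplied by $N^{|W|}$ is at most
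\[
O_\eps(1)\,N^{-|S|}\prod_{e\subseteq S\cup R,\ e\not\subseteq R}(N/g_e)=O_\eps\big(N^{\psi(R)-\psi(S\cup R)}\big)=O_\eps(N^{-\gamma}),
\]
by Lemma~\ref{lem:psi}. So Lemma~\ref{lem:concentration} applies with $\Gamma=O_\eps(N^{-\gamma}\mu)$. This proves (i) and (iii).

For (ii), keep only the assignments in (i) that have the given address at the second vertex. The expected count is $\mu/N$, and Lemma~\ref{lem:concentration} applies with the same $\mu$ and $\Gamma$. A union bound over the polynomially many cases completes the proof.
\end{proof}

\subsection{Choosing the Routes}

Assume that the event of Lemma~\ref{lem:counts} holds, and put $\beta=\eps^4/40$.

\begin{lemma}\label{lem:select}
In randomized polynomial time we can choose the lines of zone $z$ and the routes of level $z$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item All parcels of direct and relayed bundles are served. Each shared bundle has at most $5\beta N$ unserved parcels in expectation.
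\item Rides put at most $1-\eps$ on each link of zone $z-1$. Trips on lines put at most $\eps$ on each link of zone $z$.
\item Between blocks, each bundle $f$ has at most $2d_f$ data with any one current address.
\end{enumerate}
\end{lemma}

\begin{proof}
There are $N^{O_\eps(1)}$ copies, so we can list them. First suppose that every copy is used to the extent $1/Q$. By Lemmas~\ref{lem:rides} and~\ref{lem:counts}(iii), bundle $f$ then puts at most $(1+o(1))d_fh_{fb}/(2^w\ell)$ on each link of zone $z-1$ in block $b$. The total over all bundles of level $z$ is at most
\begin{equation}\label{eq:load}
(1+o(1))\frac q{2^w}(1-5\eps)\le(1+o(1))(1-3\eps).
\end{equation}

For a relayed bundle, split each parcel equally among the copies that serve it. By Lemma~\ref{lem:counts}(i), each copy is used to the extent $(1+o(1))/Q$, and (iii) holds.

For a shared line we need an integral choice. View the copies as edges of a hypergraph on $V\times[N]$. Sample each copy independently with probability $\lambda/Q$, where $\lambda$ is a large constant depending only on $\eps$. Delete every sampled copy that contains a vertex of sampled degree above $(1+\beta)\lambda$, or that shares two vertices with another sampled copy. By Lemma~\ref{lem:counts}(i),(ii) and Chebyshev's inequality, a sampled copy is deleted with probability at most $\beta$.

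By Fact~\ref{fact:color}, the remaining copies split into $\lceil(1+2\beta)\lambda\rceil$ matchings, some possibly empty. Choose one of them uniformly at random. Each copy is chosen with probability at most $1/Q$, and the expected number of chosen copies is at least $(1-4\beta)N$. Different groups make these choices independently.

The chosen copies have distinct addresses at each vertex of the pattern. So they serve distinct parcels and satisfy (iii). They also prescribe partial injections for $\sigma_1,\dots,\sigma_w$, which we extend to permutations arbitrarily. On a link of a direct or shared line, trips on the line contribute at most $m\delta\le\eps$.

It remains to control the load from rides. Call a link of zone $z-1$ \emph{overloaded} if this load exceeds $1-\eps$. We withdraw the parcels of every chosen copy that uses an overloaded link, leaving the lines unchanged. By \eqref{eq:load}, the relayed bundles alone overload no link, so (ii) now holds. We must bound the number of withdrawn copies.

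Fix a link and a shared group $G$. Let $Y_G$ and $Y'_G$ be the loads from its chosen and its sampled copies, and put $\nu_G=\E Y'_G/\lambda$. Then $Y_G\le Y'_G$ and $\E Y_G\le\nu_G\le m\bar d$. By \eqref{eq:load}, the $\nu_G$ and the load of the relayed bundles sum to at most $1-2\eps$.

The variable $U=Y'_G/(m\bar d)$ is a sum of independent terms in $[0,1]$, and $\E U\le\lambda$. Therefore
\[
\E[U^2e^U]\le\E[e^{2U}-1]\le e^{(e^2-1)\E U}-1=O_\eps(\E U).
\]
For $\theta=\kappa/(m\bar d)$ with $0<\kappa\le1$, it follows that
\[
\E e^{\theta Y_G}\le1+\theta\nu_G+\kappa^2\E[U^2e^U]\le\exp\big(\theta\nu_G(1+O_\eps(\kappa))\big).
\]
Take $\kappa$ sufficiently small in terms of $\eps$. Then, over any fixed set of groups, $\sum Y_G$ exceeds $\sum\nu_G+\eps/2$ with probability $\exp(-\Omega_\eps(1/\bar d))=\exp(-\Omega_\eps(\Lambda))$.

Now condition on one copy of $G$ being sampled. This does not affect the other groups, and it adds at most $m\bar d$ to $Y'_G$. Since $\E e^{2U}=O_\eps(1)$, the event $Y'_G>\eps/2$ has conditional probability $\exp(-\Omega_\eps(\Lambda))$. So the link is overloaded with conditional probability $\exp(-\Omega_\eps(\Lambda))$.

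The rides of a copy use at most $mK\Lambda^2$ links, and the expected number of sampled copies is at most $2\lambda N$. Hence the expected number of withdrawn copies of $G$ is at most
\[
2\lambda N\cdot mK\Lambda^2\exp(-\Omega_\eps(\Lambda))\le\beta N,
\]
because $\Lambda\ge1/\delta$. This proves (i).
\end{proof}

\subsection{Moving Data Between Blocks}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix the links of zone $0$. For $z=1,\dots,w$ in turn, apply Lemma~\ref{lem:select} and then draw the bijections $\alpha$ of zone $z$. By Lemma~\ref{lem:select}(ii), every link in a block carries at most one unit. We show that the remaining movements take $O(\eps)\ell$ rounds at each block boundary, including the boundaries before the first block and after the last.

\emph{Served parcels.} At each boundary we run three phases of direct routing.
\begin{enumerate}
\item A parcel that has just left a line of zone $z$ at $\alpha^{-1}(c,a)$ moves to $(z,c,a)$.
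\item A parcel that is about to ride moves to the first node of its ride. A parcel that is about to board a line of zone $z$ at $\alpha^{-1}(c,a)$ moves to $(z,c,a)$. A parcel that has finished its route moves to its destination.
\item A parcel that is about to board moves from $(z,c,a)$ to $\alpha^{-1}(c,a)$.
\end{enumerate}
In the first and third phases, a node sends to and receives from at most one node per run, and there are $\eps\ell$ runs in a block. In the second phase, the new address is obtained from the old one by one of $O_\eps(1)$ permutations. Each is a composition of at most two of the $\pi_{ib}$ and $(\pi'_{ib})^{-1}$ of some level. Since an address has $O_\eps(1)$ nodes, each node has $O_\eps(1)$ partners.

By Lemma~\ref{lem:select}(iii), each node sends and receives $O_\eps(B)$ data in each phase. By Fact~\ref{fact:direct}, the three phases take $2\eps\ell+O_\eps(1+B)$ rounds.

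\emph{Unserved parcels.} There are at most $T/\eps$ shared jobs, each with $wq\le2n/N$ bundles. So the expected number of unserved parcels is at most $10\beta nT/\eps\le\eps\ell n/2$. With probability at least $1/2$ there are at most $\eps\ell n$ of them. Each waits at its source until the end of its job's last block.

At that boundary, divide the due parcels of each source into sets of $\eps\ell$ parcels, with at most one smaller set. There are $O_\eps(1)$ sets per source and at most $2n$ in total. Assign each set to a helper node, with at most two sets per helper. Do the same for the destinations.

Now route in three direct phases: from the sources to their helpers, between helpers, and from helpers to the destinations. A node has $O_\eps(1)$ partners in the first and last phases, and at most $2\eps\ell$ in the middle one. All loads are at most $2B$. This again takes $2\eps\ell+O_\eps(1+B)$ rounds.

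Since $B\le7\delta T$ and $T\ge\eps L$, the terms $O_\eps(1+B)$ are at most $\eps\ell$. Including the jobs removed in Lemma~\ref{lem:blocks}, job $k$ is complete by round
\[
\eps T+b_k\ell+(b_k+1)\,O(\eps)\ell\le C_k+O(\eps)T .
\]
The construction succeeds with probability at least $1/2-o(1)$. Success can be checked in polynomial time, so we repeat until it occurs.
\end{proof}

\section{Random Permutations: From Schedules to Plans}

In this section we prove Theorem~\ref{thm:lower}. Assume $\delta\le1/100$. Extend every matching to a permutation, so that a source and a set of moves determine a destination.

A \emph{class} is a set $S$ of at least $n^{1-3\delta}$ parcels of one job, together with a set of moves for each parcel that leads it to its destination. Let $p_s$ be the fraction of these parcels that move in round $s$, and put $r(S)=\sum_sH(p_s)/L$.

\begin{lemma}\label{lem:counting}
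With probability $1-o(1)$ the following holds for all $t\le n^\delta$ and all $M_1,\dots,M_t$. Any disjoint classes $S_1,\dots,S_g$ whose moves lie in $[t]$ satisfy
\[
\sum_i|S_i|\,\big(1-4\delta-r(S_i)\big)\le tn .
\]
\end{lemma}

\begin{proof}
Fix $t$ and $g\ge1$. For each class, fix its job, its size, and the number of its parcels that move in each round. There are at most $(n^3(n+1)^{t+1})^g$ choices of these data, and they determine whether the inequality fails. Suppose that it fails, and let $m=\sum_i|S_i|$.

There are at most $n^{tn}$ choices of the matchings. There are at most $(en^{3\delta})^{|S_i|}$ choices for the sources of class $i$, and at most $n^{r(S_i)|S_i|}$ choices for its moves. Together these prescribe the destinations of $m$ parcels.

A random permutation takes $j$ prescribed values with probability at most $(n-j)!/n!\le(e/n)^j$. So classes with the fixed data exist with probability at most
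\[
e^{2m}\,n^{tn-\sum_i|S_i|(1-3\delta-r(S_i))}\le(e^2n^{-\delta})^m\le2^{-gn^{1-3\delta}} .
\]
The sum of this bound over $t$, $g$, and the fixed data is $o(1)$.
\end{proof}

\begin{lemma}\label{lem:toplan}
Suppose that the event of Lemma~\ref{lem:counting} holds. Consider a schedule of makespan at most $n^\delta$ that completes a fraction $\mu_{kc}$ of job $k$ in round $c$. Then there is a divisible $6\delta$-plan in which portion $(k,c)$ has mass at most $(1+o(1))\mu_{kc}$.
\end{lemma}

\begin{proof}
Of the data of job $k$ that completes in round $c$, let $p_{kct}$ be the fraction that moves in round $t$. At most $n$ units move in a round, so $\sum_{k,c}\mu_{kc}d_kp_{kct}\le1$. Put $r_{kc}=\sum_tH(p_{kct})/L$. Call $(k,c)$ \emph{large} if $\mu_{kc}\ge n^{-2\delta}$.

Choose one path for each parcel independently, with probabilities proportional to its flow. Let $S_{kc}$ be the set of parcels of job $k$ whose path completes in round $c$. By Hoeffding's inequality, there is an outcome in which all sizes $|S_{kc}|$, and all numbers of their parcels that move in a given round, are within $n^{2/3}$ of their expectations.

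For large $(k,c)$, the set $S_{kc}$ is then a class of size $(1+o(1))\mu_{kc}n$. Its moving frequencies are within $n^{-1/4}$ of the $p_{kct}$. Hence $|r(S_{kc})-r_{kc}|\le n^\delta H(n^{-1/4})=o(1)$.

Put $x_{kc}=\max\{0,1-5\delta-r_{kc}\}$. Apply Lemma~\ref{lem:counting} to the large pairs with $c\le t$ and $x_{kc}>0$. This gives
\[
\sum_{(k,c)\text{ large},\ c\le t}\mu_{kc}x_{kc}\le t\qquad\text{for every }t .
\]
So, by allocating steering in order of $c$, we can give each large portion total steering $x_{kc}$ by round $c$. Its progress is then at least $1-5\delta$. Replacing $p_{kct}$ by $\min\{p_{kct},1/2\}$ preserves both progress and feasibility.

The other portions of a job have total mass at most $n^{-\delta}$. Delete them, rescale the remaining masses to sum to $1$, and multiply all steering shares and frequencies by $1-n^{-\delta}$. The resource constraints still hold, and by concavity the progress is at least $1-6\delta$.
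\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $6\delta\le\eps$ and apply Lemma~\ref{lem:toplan}. All portions of job $k$ with positive mass have $c\le C_k$. In each round, give the job the mass-weighted averages of the values of its portions. These satisfy \eqref{eq:resources}, and by concavity they satisfy \eqref{eq:progress}.
\end{proof}

\section{Makespan and Average Completion Time}

In this section we prove Theorem~\ref{thm:objectives} and Corollary~\ref{cor:worst}. It suffices to obtain errors $O(\eps)$ and then rescale $\eps$. The convex programs below have polynomial size, and only approximate solutions are needed.

\begin{proof}[Proof of Theorem~\ref{thm:objectives}(a)]
Taking $p_k=\min\{1/B,1/2\}$ and using $H(p)\ge2p$ shows that $T^*\le T_B\le(B+1)L$. So, after decreasing $\delta$, Theorems~\ref{thm:upper} and~\ref{thm:lower} apply to horizons up to $\lceil T^*\rceil$.

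Some $x_k$ is at most $1/\Delta$, so $1/T^*\le1/\Delta+1/L$. If $T^*\le\eps L$, direct routing therefore takes $\Delta\le T^*/(1-\eps)$ rounds. Otherwise, repeat a near-optimal solution $(x_k,p_k)$ in each of $\lceil T^*\rceil$ rounds and apply Theorem~\ref{thm:upper}.

Conversely, by Theorem~\ref{thm:lower}, a schedule of makespan $T\le T^*$ gives an $\eps$-plan with all deadlines equal to $T$. Averaging this plan over time shows that $1/T^*\ge(1-\eps)/T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
Pad the matrix so that all row and column sums equal $B$, and decompose it into at most $n^2$ weighted permutations. Split these into jobs of weight at most $\delta$. There are at most $n^3$ jobs, and $T^*\le T_B$, so Theorem~\ref{thm:objectives}(a) applies.

For the lower bound, follow a random point of the data in a schedule of makespan $T$ for the uniform matrix. It moves in round $t$ with some probability $p_t\le1/B$. Given its source, its destination is uniform and is determined by its moves. Subadditivity of entropy gives $L\le\sum_tH(p_t)\le T\,H(\min\{1/B,1/2\})$.
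\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:objectives}(b)]
Put $R=e^{1/\eps}$, and choose $\eta\le\eps/(200R)$ so that $1/(2\eta)$ is an integer. Let $A$ be a sufficiently large constant and $\delta$ a sufficiently small one, both in terms of $\eta$. Let $T=\lfloor n^{2\delta}\rfloor$.

The \emph{cost} of a divisible plan is $\sum_{k,c}d_k\mu_{kc}c/B$. Let $\Phi$ be the least cost of a divisible $\eta$-plan with horizon $T$. In an optimal schedule, we can withhold all data that completes after round $T/2$ and then send it by Fact~\ref{fact:generic} in $o(T)$ further rounds. This increases the objective by a factor of at most $1+o(1)$. So Lemma~\ref{lem:toplan}, applied with $2\delta$, gives $\Phi\le(1+o(1))\opt$ with probability $1-o(1)$.

The program defining $\Phi$ is convex in the variables $\mu_{kc}$, $\mu_{kc}x_{kct}$, and $\mu_{kc}p_{kct}$. Compute a divisible $2\eta$-plan of cost at most $\Phi+1$. We may assume that each portion $(k,c)$ has total steering at most $1$ and uses no resources after round $c$. Each job $k$ independently adopts the values of one portion $(k,c_k)$, chosen according to the masses.

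Pick $\theta\in[0,1]$ uniformly, and put $\tau_j=AR^{j+\theta}$ for $j\ge0$ and $\tau_{-1}=0$. \emph{Epoch} $j$ consists of the jobs with $\tau_{j-1}<c_k\le\tau_j$. We schedule the epochs one after another.

For epoch $j$, cover its horizon by $1/\eta$ intervals of length $\lceil\eta\tau_j\rceil$, and average the values of each job over each interval. Progress does not decrease, and deadlines grow by $O(\eta\tau_j)$. There are now at most $2/\eta$ distinct sums in \eqref{eq:resources}. Each has mean at most $1$, and its terms are independent and bounded by $\kappa=\max\{\delta,1/(\eta A)\}$.

Let $V_j$ be the maximum of $1$ and these sums. Each sum has variance at most $\kappa$. So, even conditioned on $\theta$ and on the choice of one job,
\[
\E V_j\le1+\kappa+2\sqrt\kappa/\eta\le1+\eta .
\]
By Chernoff's bound, some $V_j$ exceeds $L$ only with probability $n^{-\omega(1)}$. In that case we use Fact~\ref{fact:generic} for the whole instance, which adds $o(1)$ to the expected objective.

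Otherwise, lengthen the intervals by the factor $V_j$, rounding up, and divide all values by $V_j$. By concavity this gives a $2\eta$-plan for epoch $j$, with horizon $O(V_j\tau_j)\le n^{3\delta}$. Theorem~\ref{thm:upper} schedules the epoch in $O(V_j\tau_j)$ rounds. It completes job $k$ within $V_j(c_k+O(\eta\tau_j))$ rounds of the start of the epoch.

Given $c_k$ and $\theta$, a job $k$ in epoch $j$ therefore has expected completion time at most
\[
(1+\eta)c_k+O(\eta\tau_j)+O(\tau_{j-1}).
\]
Here $\eta\tau_j\le\eps c_k$ if $j\ge1$, and $\eta\tau_0\le A$. The expectation of $\tau_{j-1}$ over $\theta$ is at most $c_k\int_0^1R^{-u}\,du\le\eps c_k$. Hence the expected average completion time is at most $(1+O(\eps))(\Phi+1)+O(A)$.
\end{proof}

\section{Conclusion}

For sums of random permutations with small weights and total weight $n^{o(1)}$, indirect integral routing behaves like a scheduling problem with two separate resources. One is the freedom to choose links, and the other is their capacity. This determines the optimal makespan asymptotically and yields near-optimal schedules for average completion time. For given weights in this range, random permutations are asymptotically the worst case for the makespan.

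Both restrictions on the weights are used in the construction. It adds a constant number of hops to every parcel between the blocks. These hops are no longer negligible if a job fills a constant fraction of a link. They also matter if $B=n^{\Omega(1)}$, where optimal paths have constant length. Finding the exact trade-off in these two regimes remains open.

\end{document}
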